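# Drift and Pattern Selection in a Strongly Coupled Spiking Neural-Field of Renewal Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patterns predicted by firing-rate models need not survive once neurons spike. We study this issue in the neural field of Dumont and Tarniceriu, whose cells have an exponential escape rate and an absolute refractory period $T$. Its stationary states are those of an Amari rate model. We let the coupling grow at fixed synaptic time $\tau$, for positive semidefinite kernels with sufficient Fourier decay and patterns that cross threshold transversally. Apart from exponentially slow modes, the unstable spectrum obeys an explicit dispersion relation. This gives two optimal constants, independent of the kernel, the drive and the shape of the pattern. Every such pattern is unstable to drift if $\tau<T/4$. If $\tau>\tau_*T$, where numerically $\tau_*\approx0.291$, a rate-stable pattern can be destabilized only by the slow modes. These modes depend on geometry. For $\tau>\tau_*T$, rate-stable spots on the torus are nonlinearly stable, provided the only critical points of the input in the active region are nondegenerate maxima. In contrast, under nondegeneracy conditions, dimpled bumps on the ring are unstable for every $\tau$, and so are single stripes for kernels with a $|k|^{-3}$ Fourier tail.

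**Keywords:** Spiking neural networks, Neural fields, Age-structured equations, Stability of patterns, Landau damping

## 1 Introduction

Stationary patterns of activity are the usual model for working memory and orientation tuning. Their theory rests on firing-rate neural fields. Amari [2] showed that, for a steep firing rate, the stability of a bump is decided at its edges. His analysis was extended to sigmoidal rates [3], recast through Evans functions [4], and carried to two dimensions [5].

Spiking networks can behave differently. Laing and Chow [6] found that a bump may have the profile predicted by a rate model and still turn into a travelling wave when synapses are fast. Related phenomena have been studied for integrate-and-fire networks [7] and, largely by numerical continuation, for theta neurons [8, 9].

Age-structured equations describe spiking populations through the time elapsed since the last spike [11, 13]. For an absolute refractory period they reduce to the integral equation of Wilson and Cowan [10], whose refractory term also supports travelling waves in rate fields [12]. Rigorous stability theory is available for spatially homogeneous networks [13, 14]; see [15] for a recent spectral theory with refractoriness. With spatial structure, convergence to equilibrium has been proved for weak connections [16]. Dumont and Tarniceriu [1] studied a field of renewal neurons on the ring and on the torus, and located the instability of its uniform state.

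The field of [1] also has nonuniform stationary states, which coincide with those of an Amari model. We ask which of Amari's stable patterns remain stable in it at strong coupling. One might expect that none do. The neurons inside a pattern fire almost periodically, and a uniform population of such neurons is destabilized by very weak excitation.

We show that the variation of the input across the pattern can suppress this instability. The mechanism is a form of Landau damping, familiar from coupled oscillators [17], with the spread of frequencies supplied by the pattern itself. For the kernels and patterns specified below, this reduces the problem to an explicit relation at the edges, up to exponentially slow modes. We then exclude the slow modes for spots and construct them for stripes and dimpled bumps. We know of no published stability theorem for nonuniform states of an age-structured field in this regime.

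Section 2 presents the model, Section 3 its stationary patterns, and Section 4 the stability results. We close with the questions that remain open. All proofs are in the Appendix.

## 2 Spiking Neural Field and Rate Description

Neurons occupy the periodic domain $[-\pi,\pi]^n$, with $n=1$ (ring) or $n=2$ (torus). In [1], the density $q(t,r,x)$ of cells of age $r$ has mass $(2\pi)^{-n}$ at each $x$ and satisfies

$$\partial_tq+\partial_rq=-e^{h}H(r-T)\,q,\qquad q(t,0,x)=A(t,x)=e^{h}\int_T^\infty q\,dr,$$

where $H$ is the Heaviside function. For a constant drive, the input obeys $\tau\partial_th=-h+I_{ext}+J_s\,W*A$.

We take $T$ as the unit of time, so that **$\tau$ now stands for $\tau/T$**. We also multiply $A$ by $(2\pi)^nT$ and add $\log T$ to $h$. Conservation of mass gives

$$A(t,x)=e^{h(t,x)}\Big(1-\int_{t-1}^tA(s,x)\,ds\Big),\qquad \tau\partial_th=-h+I+\beta\,W*A,\tag{1}$$

with $\beta=J_s/((2\pi)^nT)$ and $I=I_{ext}+\log T$. The initial data are $h(0,\cdot)$ and the values of $A$ for $-1\le t<0$.

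Throughout, $W$ is real and even, and its coefficients $\hat W(k)=\int We^{-ik\cdot x}dx$ satisfy

$$0\le\hat W(k)\le C(1+|k|)^{-n-1}.\tag{2}$$

Both Mexican hats used in [1] have this property. On the ring and the torus respectively, they are

$$\hat W(k)=\frac{3k^2/2}{(1+k^2)(\frac14+k^2)},\qquad\quad \hat W(k)=2\pi v(|k|),\quad v(l)=(1+l^2)^{-3/2}-\tfrac4{4.1}(1+4l^2)^{-3/2}.\tag{3}$$

A constant input $h$ produces the rate $F(h)=e^h/(1+e^h)$. The corresponding rate model is

$$\tau\partial_th=-h+I+\beta\,W*F(h).\tag{4}$$

## 3 The Stationary Patterns

The stationary states of both (1) and (4) are the solutions of $h=I+\beta W*F(h)$, with $A=F(h)$.

A **regular pattern** is a family of stationary states $h_\beta$, $\beta\to\infty$, with two properties. First, $U_\beta=h_\beta/\beta$ converges in $C^{1,1/4}$ to a function $U$. Second, the edge $\{U=0\}$ is nonempty and $\nabla U\ne0$ on it. The drive $I$ may depend on $\beta$.

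A critical point $x_0$ of $U$ is *active* if $U(x_0)>0$. It is *nondegenerate* if the convergence holds in $C^{2,1/4}$ near $x_0$ and the Hessian of $U$ at $x_0$ is invertible.

Amari's edge operator is

$$K_\infty\psi(x)=\int_{\{U=0\}}\frac{W(x-y)\,\psi(y)}{|\nabla U(y)|}\,dS(y),$$

where the integral is a sum if $n=1$. Its nonzero eigenvalues $\mu_j$ are positive, and the limiting growth rates in (4) solve $1+\tau\lambda=\mu_j$. The translation modes $\partial_iU$ have eigenvalue $1$. We call the pattern **rate-stable** if they span this eigenspace and all other $\mu_j$ are less than $1$.

**Proposition.** *There are rate-stable regular patterns of each of the following kinds.*

- *(E1) For the ring kernel (3) and any fixed $I$, a bump with active region $|x|<\pi/2$.*
- *(E2) For the torus kernel (3) and $I=-\pi v(0)\beta$, a stripe $|x_1|<\pi/2$, whose profile has a unique maximum, which is nondegenerate.*
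- *(E3) For $W=\cos x$ and each $a\in(\pi/4,\pi/2]$, a bump $|x|<a$ with edge eigenvalues $1$ and $\cot^2a$.*
- *(E4) For $W=\cos x+\cos3x$, a bump with $U=2\cos x-\frac23\cos 3x$, which has a dimple at $0$.*
- *(E5) For $W=\cos x_1+\cos x_2$, a spot with $U$ a positive multiple of $\cos x_1+\cos x_2-1$.*

## 4 Stability of the patterns

Perturb a stationary state of (1) by $e^{\lambda t}(A_1,\psi)$ and set

$$\phi(\lambda)=\frac{1-e^{-\lambda}}{\lambda}.$$

To first order, $(1+e^h\phi)A_1=F(h)\psi$. For $\operatorname{Re}\lambda\ge0$ the factor $1+e^h\phi$ never vanishes (Appendix A.1). The characteristic equation is therefore

$$M(\lambda)\psi:=(1+\tau\lambda)\psi-\beta\,W*\Big(\frac{F(h)\,\psi}{1+e^h\phi(\lambda)}\Big)=0.\tag{5}$$

We call $\lambda$ an eigenvalue if (5) has a nonzero solution. The state is **unstable** if some eigenvalue has positive real part. It is **stable** if every solution of (1) starting at a small distance $d$ from it, in the supremum norm, lies within $Cde^{-\eta t}$ of one of its translates. Here $C$ and $\eta>0$ may depend on $\beta$.

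For a uniform state, (5) becomes $(1+\tau\lambda)(1+e^h\phi)=\beta F(h)\hat W(k)$. This is the characteristic equation of [1], after reversing the sign of its last term and removing the root $\lambda=0$ due to conservation of mass. As $h\to\infty$ it has a root $\lambda=2\pi i+e^{-h}\xi$ with

$$\xi\to2\pi i\Big(\frac{\beta\hat W(k)}{1+2\pi i\tau}-1\Big).$$

The real part is positive whenever $\beta\hat W(k)>0$. This is the synchronizing instability that a pattern must overcome.

Define, with the principal logarithm,

$$R(\lambda)=\frac{-\log\phi(\lambda)}{1-\phi(\lambda)}=1+\frac\lambda4+O(\lambda^2).$$

Let $\Sigma$ be the set of $\lambda$ with $\operatorname{Re}\lambda\ge0$ and $\phi(\lambda)\neq0$ that solve, for some $j$,

$$1+\tau\lambda=\mu_j\,R(\lambda).\tag{6}$$

In all statements $\tau>0$ is fixed. The required size of $\beta$ may depend on $\tau$ and on the pattern.

**Theorem 1 (dispersion relation).** *For each regular pattern there is $c>0$ such that, as $\beta\to\infty$, every eigenvalue with $\operatorname{Re}\lambda\ge0$ either lies within $o(1)$ of $\Sigma$, or satisfies*

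$$|\phi(\lambda)|\le e^{-c\beta},\qquad \operatorname{Re}\lambda\le e^{-c\beta}.$$

*Conversely, each point of $\Sigma$ with positive real part is a limit of eigenvalues.*

We call eigenvalues of the second kind **resonant**. Apart from them, spiking modifies Amari's relation only through the universal factor $R$. Set

$$\tau_*=\sup_{\omega>0,\ \omega\notin2\pi\mathbb Z}\frac{\tan\arg R(i\omega)}{\omega}.$$

We prove that $0.28<\tau_*<0.48$. Numerical evaluation gives $\tau_*\approx0.291$.

**Theorem 2 (two thresholds).** *The following hold for large $\beta$.*

1. *If $\tau<1/4$, every regular pattern has a real eigenvalue bounded below by a positive constant. The same holds for every $\tau$ if some $\mu_j>1$.*
2. *If $\tau>\tau_*$ and a regular pattern is rate-stable, every nonzero eigenvalue with $\operatorname{Re}\lambda\ge0$ is resonant.*
3. *Both constants are optimal. For each $\tau\in(1/4,\tau_*)$, the bump (E3) with $a=\pi/2$ is stable. For another value of $a$, it has a nonreal eigenvalue whose real part is bounded below by a positive constant.*

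The instability below $1/4$ comes from the root of (6) with $\mu_j=1$, that is, from the translation mode. It is thus a drift. The simulations in [1] have $\tau=1$, so part 2 applies to their kernels and time constants. In particular, no mode of the bump (E1) grows at a rate above $e^{-c\beta}$.

The resonant eigenvalues depend on the interior of the pattern, which plays no role in Amari's criterion.

**Theorem 3 (stable spots and bumps).** *Consider a regular pattern whose active critical points are all nondegenerate maxima. Suppose that $n=2$, or that $n=1$ and $W$ is a trigonometric polynomial. Then there are no resonant eigenvalues for large $\beta$. If moreover the pattern is rate-stable and $\tau>\tau_*$, it is stable for large $\beta$.*

**Theorem 4 (unstable stripes and dimples).** *For every $\tau>0$, a regular pattern is unstable for large $\beta$ in each of the following cases.*

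1. *$n=2$, and $\hat W(k)\ge c|k|^{-3}$ for some $c>0$ and all large $k$. The states $h_\beta$ depend only on $x_1$. As a function of $x_1$, $U$ attains its maximum at a single point, which is nondegenerate.*
2. *$n=1$, and $W$ vanishes identically on no interval. The function $U$ has an active nondegenerate local minimum, and no other critical point at the same level.*

Thus (E3) and (E5) are stable for $\tau>\tau_*$, whereas the rate-stable patterns (E2) and (E4) are unstable for every fixed $\tau$.

## 5 Conclusion

For regular patterns and kernels satisfying (2), strong coupling leaves two traces of spike timing. At the edges, refractoriness introduces the factor $R$, which makes every pattern unstable to drift when the synaptic time is below a quarter of the refractory period. In the interior, synchrony can grow where the input is flat. An isolated peak on the torus does not sustain it, but the ridge of a stripe or the bottom of a dimple can. These interior instabilities are exponentially slow, so they may be invisible in simulations of moderate length.

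Two questions about the particular kernels (3) remain open. For the ring bump (E1), we have bounded the growth rates of resonant eigenvalues but have not excluded them. The torus kernel is covered by Theorem 3, but we have not constructed a rate-stable spot for it, which is a problem about the rate model alone. Patterns with active saddle points and the effect of finite network size also remain to be studied.

## Appendix A: The Spectral Approach

We write $z=1+\tau\lambda$. Eigenvalues come in conjugate pairs, so we take $\operatorname{Im}\lambda\ge0$. Unless $\beta$ is declared fixed, the constants $c,C>0$ do not depend on it.

### A.1 The edge response

For $\lambda=\gamma+i\omega$ with $\gamma\ge0$ and $\omega>0$, integration by parts in $\phi=\int_0^1e^{-\lambda t}dt$ gives

$$-\omega\operatorname{Im}\phi=e^{-\gamma}(1-\cos\omega)+\gamma\int_0^1e^{-\gamma t}(1-\cos\omega t)\,dt .$$

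This is positive except at the zeros $2\pi i,4\pi i,\dots$ of $\phi$. Away from them we may write

$$\phi=e^{-L-i\theta},\qquad L\ge0,\quad0\le\theta<\pi.$$

**Lemma 1.** *We have $0.28<\tau_*<0.48$. For $\lambda\ne0$ in the closed first quadrant with $\phi(\lambda)\ne0$,*

$$\operatorname{Re}R>1,\qquad \operatorname{Re}\frac1{R-1}\ge\operatorname{Re}\frac4\lambda,\qquad \arg R\le\arg(1+\tau_*\lambda).\tag{7}$$

*Proof.* The number $e^{i\theta/2}/R=\int_0^1e^{-Lt}e^{i\theta(1/2-t)}dt$ has argument in $[0,\theta/2]$, as one sees by pairing $t$ with $1-t$. Also $\operatorname{Im}(1-\phi)\ge0$. Hence

$$0\le\arg R\le\theta/2,\qquad\tan\arg R\le\theta/L.\tag{8}$$

Let $\lambda=2is$ and $p=|\phi|=|\sin s|/s$. For $0<s<\pi$ we have $\theta=s$, and

$$|1-\phi|^2(\operatorname{Re}R-1)=L(1-p\cos s)-(p-\cos s)^2.$$

Here $1-p\cos s=\frac2s\int_0^s\sin^2t\,dt$ and $p-\cos s=\frac1s\int_0^st\sin t\,dt$. The Cauchy–Schwarz inequality gives $(p-\cos s)^2\le\frac{s^2}6(1-p\cos s)$. The product formula for the sine gives $L>s^2/6$. Thus $\operatorname{Re}R>1$.

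For $s>\pi$ we have $p\le1/4$, so $\operatorname{Re}R\ge L/(1+p)\ge\frac45\log4>1$.

A harmonic function bounded below on a half-plane or a quadrant obeys the minimum principle, and countably many boundary points may be ignored. We apply this three times:

- to $\operatorname{Re}R-1$ on the right half-plane, which is bounded below by (8);
- to the real part of $1/(R-1)-4/\lambda$ on the same half-plane, noting that this function is analytic at $0$;
- to $\arg(1+\tau_*\lambda)-\arg R$ on the first quadrant.

This proves (7).

For the bounds on $\tau_*$, use (8). If $\omega\le4.5$, the quotient defining $\tau_*$ is at most $\tan(\omega/4)/\omega<0.47$. If $\omega\ge4.5$, then $\theta\le\omega/2$ and $L>1.06$, so it is at most $1/(2L)<0.48$. At $\omega=\pi$ it equals

$$\frac{\pi/2-(2/\pi)\log(\pi/2)}{\pi(1+\log(\pi/2))}>0.28.\qquad\square$$

### A.2 The dispersion relation

**The Hilbert space.** We use the reproducing kernel space of $W$, as in the gradient formulation of Amari's model [18]. It consists of the series $\psi=\sum_{\hat W(k)>0}\psi_ke^{ik\cdot x}$ with

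$$\|\psi\|^2=(2\pi)^n\sum|\psi_k|^2/\hat W(k)<\infty.$$

Call it $\mathcal H$. Then $\psi(y)=\langle\psi,W(\cdot-y)\rangle$ and $\langle W*f,\psi\rangle=\int f\bar\psi$. By (2), $\mathcal H$ embeds in $C^{1/4}$. Solutions of (5) lie in $\mathcal H$. There $M=z-K(\lambda)$, with $K$ compact and

$$\langle K\psi,\psi\rangle=\beta\int V(h_\beta)|\psi|^2dx,\qquad V(h)=\frac{F(h)}{1+\phi e^h}.$$

Below, $\psi$ is a unit vector, and estimates are uniform in $\psi$. The norm of an operator is at most twice its numerical radius, so such estimates imply estimates in norm.

**Level densities.** For a smooth cutoff $0\le\chi\le1$, consider the image of the measure $\chi|\psi|^2dx$ under $U_\beta$. If $\chi$ is supported where $\nabla U\ne0$, this image has a density bounded in $C^{1/4}(\mathbb R)$. To see this, take $U_\beta$ as a local coordinate.

Fix $\delta>0$ such that $U$ has no critical value in $[-3\delta,3\delta]$. The image of $|\psi|^2dx$ then has bounded mass, and on $[-2\delta,2\delta]$ it has a density $\rho$ bounded in $C^{1/4}$.

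*Proof of Theorem 1.*

**Step 1: bounded $L$.** For $\phi$ in a compact subset of $\mathbb C\setminus(-\infty,0]$, we have $|V(h)|\le Ce^{-|h|}$ and

$$\int_{\mathbb R}V\,dh=\int_0^\infty\frac{d\nu}{(1+\nu)(1+\phi\nu)}=R.$$

Hence $\langle K\psi,\psi\rangle=R\rho(0)+O(\beta^{-1/4})$. By the coarea formula, $\rho(0)\to\langle K_\infty\psi,\psi\rangle$. Therefore

$$M(\lambda)\to1+\tau\lambda-R(\lambda)K_\infty\tag{9}$$

in norm, locally uniformly on the open set where $\phi\notin(-\infty,0]$.

**Step 2: large $L$.** We have the identity $(1-\phi)V(h)=F(h)-F(h-L-i\theta)$. Put $E(y)=F(y)-F(y-i\theta)$. Then

$$(1-\phi)\langle K\psi,\psi\rangle=P+Q,\tag{10}$$

$$P=\beta\int\big(F(h_\beta)-F(h_\beta-L)\big)|\psi|^2dx,\qquad Q=\beta\int E(h_\beta-L)|\psi|^2dx.$$

For an eigenfunction, the left side of (10) is $(1-\phi)z$. The integrand of $P$ is nonnegative. Since $F(1)-F(0)>1/5$,

$$P\ge\frac\beta5\int_{\{0<h_\beta<L\}}|\psi|^2dx\qquad(L\ge1).\tag{11}$$

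The function $F$ has a simple pole of residue $1$ at $-i\pi$. Uniformly in $\theta\in[0,\pi)$,

$$|E(y)|\le Ce^{-|y|}\ \ (|y|\ge1),\qquad E(y)=-\frac1{y+i(\pi-\theta)}+O\Big(\frac1{1+|y|}\Big).\tag{12}$$

In particular $\int|y|^{1/8}|E|\,dy\le C$. For $\sigma$ bounded in $C^{1/8}(\mathbb R)$ and any $Y\le\infty$, it follows that

$$\int_{-\infty}^YE(y)\,\sigma\Big(\frac{L+y}\beta\Big)dy=\sigma(L/\beta)\,G(Y)+O(\beta^{-1/8}),\qquad G(Y)=\log\frac{1+e^Y}{1+e^{Y-i\theta}}.\tag{13}$$

Note that $\operatorname{Re}G\ge0$, $0\le\operatorname{Im}G<\pi$ and $G(\infty)=i\theta$.

Suppose there were eigenvalues with $\operatorname{Re}\lambda\ge0$, $L\to\infty$ and $L\le\delta\beta$. By (12) and (13), $Q=i\theta\rho(L/\beta)+o(1)$. Restricting (11) to the levels in $[L-\sqrt L,L]$ gives

$$\rho(L/\beta)\le5P/\sqrt L+o(1).$$

Thus $Q=o(1+P)$. Since $|z|\ge1$, (10) forces $z=P(1+o(1))$.

It follows that $\arg z\to0$. Also $|z|\le CL$, because $\int(F(h)-F(h-L))\,dh=L$. As $\phi\to0$, eventually $|\lambda|\ge1$, and so $\operatorname{Re}\lambda\ge1/2$. But then $e^{-L}=|\phi|\ge c/|\lambda|\ge c/L$, a contradiction.

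Hence there is $L_0$ such that, for large $\beta$, every eigenvalue with $\operatorname{Re}\lambda\ge0$ has $L\le L_0$ or $|\phi|<e^{-\delta\beta}$. Those with $L\le L_0$ lie in a compact set, since $|\phi|\le2/|\lambda|$. By (9) they approach $\Sigma$.

**Step 3: the remaining growth rates.** Let $|\phi|<e^{-\delta\beta}$ and $\gamma=\operatorname{Re}\lambda>0$. Then $\theta\le\pi/2+\arcsin e^{-\gamma}$, so $|V|\le(1-e^{-\gamma})^{-1/2}$. Equation (5) gives $|\lambda|\le C\beta(1-e^{-\gamma})^{-1/2}$. Since $1-e^{-\gamma}\le|\lambda\phi|$, we obtain

$$(1-e^{-\gamma})^{3/2}\le C\beta e^{-\delta\beta}.$$

**Step 4: the converse.** We use the following form of Hurwitz's theorem.

> (H) Let $M_\beta$ and $\tilde M_\beta$ be analytic operator functions on a closed disc, with $\|M_\beta-\tilde M_\beta\|\to0$ uniformly. Suppose that $\tilde M_\beta^{-1}$ is uniformly bounded on the boundary and that $\tilde M_\beta$ has a kernel at the centre. Then, for large $\beta$, $M_\beta$ is not invertible somewhere in the disc.

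Otherwise the maximum principle would bound $M_\beta^{-1}$ at the centre, and $\tilde M_\beta$ would be invertible there.

The points of $\Sigma$ are isolated, since the $\mu_j$ accumulate only at $0$ and $R/z$ is not constant. Applying (H) to (9) completes the proof. $\square$

### A.3 The two thresholds

**Lemma 2.** *Let a regular pattern be rate-stable and let $\tau>1/4$. For large $\beta$, $\ker M(0)$ is spanned by the $\partial_ih_\beta$. In a fixed disc about $0$, the only singularity of $M^{-1}$ is a simple pole at $0$.*

*Proof.* At $\lambda=0$ we have $V=F'$. So $M(0)$ is self-adjoint and annihilates the $\partial_ih_\beta$. Their span has at least the dimension of the span of the $\partial_iU$. Since $M(0)\to1-K_\infty$, they span the whole kernel, and $M(0)\ge c$ on its orthogonal complement.

By (9), $M'(0)\to\tau-K_\infty/4$. The Schur complement of $M(\lambda)$ on the kernel is therefore $\lambda\big(\tau-\frac14+o(1)+O(\lambda)\big)$. $\square$

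*Proof of Theorem 2.*

1. Under either hypothesis, $\mu_jR(\lambda_0)>1+\tau\lambda_0$ for some $j$ and some small $\lambda_0>0$. By (9), the self-adjoint operator $M(\lambda_0)$ has a negative eigenvalue. For large real $\lambda$, $M(\lambda)$ is positive. Hence it is singular at some $\lambda>\lambda_0$.

2. The third inequality in (7) excludes nonreal roots of (6). The second gives $R(\lambda)\le1+\lambda/4$ for $\lambda>0$, which excludes positive roots when $\mu_j\le1$. So $\Sigma=\{0\}$, and Theorem 1 and Lemma 2 apply.

3. For $a=\pi/2$, equation (6) reads $R-1=\tau\lambda$. By (7), a nonzero root would have $\operatorname{Re}\lambda>0$ and would force $\tau\le1/4$. So $\Sigma=\{0\}$, and stability follows from A.4.

   For the unstable bump, choose $\omega_0$ with $\arg R(i\omega_0)>\arg(1+i\tau\omega_0)$. By (8), the opposite inequality holds at some $\omega_1$ just below the next multiple of $2\pi$. For small $\epsilon>0$, the segment $\epsilon+i[\omega_0,\omega_1]$ therefore contains a point where $\arg R=\arg z$. By (7) and compactness, $\operatorname{Re}R>1+\tau\epsilon$ on this segment. At that point $\mu=z/R$ lies in $(0,1)$. Choose $a$ with $\cot^2a=\mu$ and apply Theorem 1. $\square$

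### A.4 Stable spots and bumps

*Proof of Theorem 3.* Suppose that resonant eigenvalues exist along a sequence $\beta\to\infty$. Then $\operatorname{Re}\lambda\to0$ and $|\lambda|\ge1$, so

$$\arg z\ge c>0.\tag{14}$$

If $\phi=0$, then $K$ is self-adjoint and $z$ is real, contrary to (14). So (10) applies, with $L>\delta\beta$.

Take a finite partition of unity on $\{U\ge0\}$. Each piece is supported either among regular points or near one maximum. The rest of the domain contributes $o(1)$ to $Q$, by (12).

**The torus.** Near a maximum, use polar coordinates $(r,e)$ about the maximum point of $U_\beta$, and let $m$ be the value there. We have $-\partial_rU_\beta=r\,g(r,e)$, with $g\ge c$ bounded in $C^{1/4}$. Along each ray, $r^2$ is thus a Lipschitz function of the level $s$. For $s<m$, the level density of this piece is $\int_{S^1}\chi|\psi|^2g^{-1}de$.

This density therefore has the form $\sigma\mathbf 1_{s<m}$, where $\sigma\ge0$ is bounded in $C^{1/8}(\mathbb R)$ and constant on $[m,\infty)$. Regular pieces have the same form, with $m=\infty$.

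By (13), each piece contributes $\sigma(L/\beta)G(\beta m-L)+o(1)$ to $Q$. Let $L'=\min(L,\beta m)\ge\delta\beta$. Restricting (11) to the levels in $[L'-\sqrt\beta,L']$ gives

$$\sigma(L/\beta)=\sigma(L'/\beta)\le5P/\sqrt\beta+o(1).$$

Consequently $\operatorname{Re}Q\ge-o(1)$ and $\operatorname{Im}Q=o(1+P)$. The real part of (10) gives $P=O(|z|)$. Its imaginary part then gives $\operatorname{Im}z=o(|z|)$, contrary to (14).

**The ring.** Now $\psi$ and $U_\beta$ are trigonometric polynomials of bounded degree. The set $\{0<U_\beta<\delta\}$ contains a fixed interval, so (11) gives $P\ge c\beta$. The real part of $(1-\phi)z$ is bounded, because $|\phi z|\le1+2\tau$. It is therefore enough to show that $\operatorname{Re}Q\ge-C\sqrt\beta$.

Regular pieces contribute $O(1)$, by (13). Near a maximum, choose a coordinate with $U_\beta=m-\xi^2$, and write $\chi|\psi|^2dx=g(\xi)\,d\xi$. The function $g\ge0$ has uniformly bounded support and derivatives. The remainder in (12) contributes $O(\sqrt\beta)$, since

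$$\sup_Y\int_{\mathbb R}\frac{du}{1+|Y-u^2|}<\infty.$$

For some $\kappa$ with $\operatorname{Re}\kappa>0$, the pole in (12) contributes

$$\int\frac{g(\xi)\,d\xi}{\xi^2+\kappa^2}=\frac1{2\kappa}\int_{\mathbb R}\hat g(k)e^{-\kappa|k|}dk=\frac{\pi g(0)}\kappa+O\Big(\int|k\hat g|\,dk\Big).$$

Its real part is at least $-C$. This gives the contradiction.

**Nonlinear stability.** We now assume rate-stability, $\tau>1/4$ and $\Sigma=\{0\}$. This covers both Theorem 3 and the stable bump in Theorem 2. Fix a large $\beta$, write $\nu=e^{h_\beta}$, and work in the supremum norm.

Since $\phi=O(1/|\lambda|)$ for $\operatorname{Re}\lambda\ge-1$, there is $\eta\in(0,1/\tau)$ such that $|1+\nu\phi|\ge c$ for $\operatorname{Re}\lambda\ge-\eta$. There, $M^{-1}=1/z+O(|\lambda|^{-2})$ at infinity. Since $K$ maps bounded functions into $\mathcal H$, the identity $M^{-1}=(1+M^{-1}K)/z$ transfers our spectral information to the supremum norm. After decreasing $\eta$, the only singularity in this half-plane is the simple pole of Lemma 2.

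Consider the linearization of (1) with data of size $d$. Let $g(t)=-\nu\int_{t-1}^0A_1(s)\,ds$ for $0\le t\le1$, and $g=0$ afterwards. The Laplace transforms satisfy

$$M\hat\psi=\tau\psi(0)+\beta W*\frac{\hat g}{1+\nu\phi},\qquad \hat A_1=\frac{F(h_\beta)\hat\psi+\hat g}{1+\nu\phi}.$$

As $g$ is Lipschitz, $\hat g=O(d/|\lambda|)$. Hence

$$\hat\psi=\frac{\tau\psi(0)}z+O(d|\lambda|^{-2}),\qquad \hat A_1=F(h_\beta)\frac{\tau\psi(0)}z+\hat g+O(d|\lambda|^{-2}).$$

The explicit terms are transforms of functions of size $O(de^{-\eta t})$. For the remainders, move the inversion contour to $\operatorname{Re}\lambda=-\eta$. The residue at $0$ is a translation mode, so

$$(A_1,\psi)(t)=y\cdot\nabla\big(F(h_\beta),h_\beta\big)+O(de^{-\eta t}),\qquad|y|\le Cd.$$

Choose $t_0$ so that the error is at most $d/4$ on $[t_0-1,t_0]$. By Gronwall's inequality, the nonlinear and linear solutions differ by $O(d^2)$ up to time $t_0$. For small $d$, the state at time $t_0$ is therefore within $d/2$ of the pattern translated by $y$. Iterating, the distances and the shifts decay geometrically. This proves stability. $\square$

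### A.5 Stripes and dimples

*Proof of Theorem 4.* In both cases the profile depends on one variable $x$. Let $x_0$ be the given extremum and $x_\beta$ the nearby extremum of $U_\beta$. Put $h_0=h_\beta(x_\beta)\ge c\beta$ and $b=|U''(x_0)|/2$.

Let $\zeta$ range over a closed disc in the open upper half-plane. Let $j$ be an integer with $1\le j\le\beta$, and let $\epsilon>0$ be of the order of a negative power of $\beta$. The equation $\phi(\lambda)=-e^{\epsilon\zeta-h_0}$ has a solution, analytic in $\zeta$, of the form

$$\lambda=2\pi ij-2\pi ij\,e^{\epsilon\zeta-h_0}\big(1+O(je^{-h_0})\big).$$

Its real part is $2\pi je^{-h_0}\epsilon(\operatorname{Im}\zeta+o(1))$, which is positive. It remains to find $\zeta$ for which $M(\lambda)$ is singular.

Here $L=h_0-\epsilon\operatorname{Re}\zeta$ and $\pi-\theta=\epsilon\operatorname{Im}\zeta$. The pole in (12) becomes $-1/(h_\beta-h_0+\epsilon\zeta)$. In a small fixed neighbourhood of $x_0$, substitute $x=x_\beta+\sqrt{\epsilon/\beta}\,y$. Then $|h_\beta-h_0+\epsilon\zeta|\ge c\epsilon(1+y^2)$.

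Let $f$ be uniformly bounded, with oscillation tending to zero on bounded ranges of $y$. Integrating over this neighbourhood, dominated convergence gives

$$-\beta\int\frac{f\,dx}{h_\beta-h_0+\epsilon\zeta}=\sqrt{\frac\beta\epsilon}\Big(\frac{\pi\varsigma}{\sqrt{b\zeta}}f(x_\beta)+o(1)\Big),\tag{15}$$

where $\varsigma=i$ at a maximum and $\varsigma=-1$ at a minimum.

**Stripes.** Take $\psi=e^{iNx_2}\varphi(x_1)$ with $N=\lfloor\beta\rfloor$. Equation (5) becomes a ring problem with $\hat W_N(k)=\hat W(k,N)$. We work in the reproducing kernel space of $W_N$. The bounds on $\hat W$ give $\kappa:=W_N(0)\asymp\beta^{-2}$ and $|W_N'|\le C/\beta$. A unit vector therefore satisfies

$$|\varphi|^2\le\kappa,\qquad|\varphi(x)-\varphi(x')|^2\le C\beta\kappa|x-x'|.$$

Choose $j=1$ and $\epsilon=\beta\kappa^2$, so that $\sqrt{\epsilon/\beta}=\kappa$. Since $\beta\kappa\to0$, (15) applies to $f=|\varphi|^2/\kappa$. The maximum is unique, so all other terms in (10) are $O(\beta\kappa)$. Hence

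$$M=1+2\pi i\tau-\frac{i\pi}{\sqrt{b\zeta}}\,\Pi_\beta+o(1),$$

where $\Pi_\beta$ is the rank-one orthogonal projection with quadratic form $|\varphi(x_\beta)|^2/\kappa$.

The leading term is singular exactly when $\sqrt{b\zeta}=i\pi/(1+2\pi i\tau)$. This number lies in the open first quadrant, so $\operatorname{Im}\zeta>0$. Now (H) gives an unstable eigenvalue.

**Dimples.** Choose $j=\lfloor\beta\rfloor$ and $\epsilon=1/\beta$. Then

$$P/\beta\to\langle B\psi,\psi\rangle:=\int_{\{0<U<U(x_0)\}}|\psi|^2dx.$$

The other points at level $U(x_0)$ are regular, and by (13) their neighbourhoods contribute $O(1)$ to $Q$. Away from this level the contribution is exponentially small. Near $x_0$, the remainder in (12) contributes $O(\sqrt\beta)$. With $\Phi=W(\cdot-x_0)$, (15) gives

$$\beta^{-1}M\to2\pi i\tau-B+\frac\pi{\sqrt{b\zeta}}\langle\,\cdot\,,\Phi\rangle\Phi.$$

The limit is singular exactly when

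$$\sqrt{b\zeta}=\pi\big\langle(B-2\pi i\tau)^{-1}\Phi,\Phi\big\rangle.$$

We have $B\ge0$, and $\langle B\Phi,\Phi\rangle>0$ because $W$ vanishes on no interval. By the spectral theorem, the right side lies in the open first quadrant. Again (H) applies. $\square$

### A.6 The examples

*Proof of the Proposition.* We first pass from a step rate to $F$ by a fixed point argument in the spirit of [3].

On the ring, let $W$ be Lipschitz with $W'$ of bounded variation. Put $U^a=I_0+W*\mathbf 1_{(-a,a)}$. Suppose that $U^a>0$ for $|x|<a$, that $U^a<0$ for $a<|x|\le\pi$, and that $W(2a)<0$. Then $(U^a)'(a)=W(2a)-W(0)<0$. The edge eigenvalues are $1$ and

$$\mu=\frac{W(0)+W(2a)}{W(0)-W(2a)}\in[0,1).$$

Let $I/\beta\to I_0$. Consider the closed convex set of even functions $u$ with

$$\|u-U^a\|_{C^1}\le r,\qquad u(a-\epsilon)\ge0\ge u(a+\epsilon).$$

For small $r$, each such $u$ has one zero $a'$ in $(0,\pi)$, and $|a'-a|\le\epsilon$. As $\beta\to\infty$, $I/\beta+W*F(\beta u)$ tends to $U^{a'}$ in $C^1$, uniformly in $u$. Moreover $\|U^{a'}-U^a\|_{C^1}=O(\epsilon)$, and the zero of $U^{a'}$ is $a+\mu(a'-a)+o(\epsilon)$.

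For small $\epsilon$ and large $\beta$, the map $u\mapsto I/\beta+W*F(\beta u)$ thus preserves the set. Its image is bounded in $C^{1,1}$, so Schauder's theorem gives a fixed point. Letting $\epsilon\to0$ slowly yields a regular pattern with limit $U^a$. If $\hat W=O(|k|^{-3})$, the fixed points are bounded in $H^3$ and converge in $C^{2,1/4}$.

This gives (E3), with $I_0=-\sin2a$, and (E4), with $I_0=0$ and $a=\pi/2$.

For (E1), write $y=\pi-x$ with $0<x<\pi$. Then

$$W=\frac{\cosh y}{\sinh\pi}-\frac{\cosh(y/2)}{2\sinh(\pi/2)},\qquad -W'(x)=\frac{\sinh(y/2)}{\sinh(\pi/2)}\Big(\frac{\cosh(y/2)}{\cosh(\pi/2)}-\frac14\Big)>0.$$

Since $W$ has mean zero, $W(\pi)<0$. With $I_0=0$, the function $U^{\pi/2}$ decreases strictly on $(0,\pi)$ and vanishes at $\pi/2$. The construction applies.

For (E2), we use the ring kernel $\int W\,dx_2=\sum_kv(|k|)e^{ikx}$ and $a=\pi/2$. The function $v$ is positive and decreases on $[1,\infty)$. Also $v(l)<l^{-3}$ and $v(0)<1/4<v(1)$. The profile is

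$$U=4\sum_{k\ge1\ \mathrm{odd}}(-1)^{(k-1)/2}\,\frac{v(k)}k\cos kx.$$

We have $|\sin kx|\le k\sin x$ on $(0,\pi)$, and $\sum_{k\ge3\ \mathrm{odd}}kv(k)<\pi^2/8-1<v(1)$. Hence $U'<0$ on $(0,\pi)$ and $U''(0)<0$.

The two edge eigenvalues with transverse wavenumber $N$ are

$$\sum_kv\big(\sqrt{k^2+N^2}\big)\Big/\sum_{k\ \mathrm{odd}}v(|k|),$$

where the numerator runs over the odd or over the even integers. In the odd case the ratio is less than $1$ unless $N=0$. In the even case the numerator is at most

$$v(1)+2v(2)+2\sum_{j\ge2}v(2j)<2v(1)+2\sum_{j\ge2}v(2j-1),$$

and the right side is the denominator. For $N=0$ this inequality says that the ring kernel is negative at $\pi$. So the construction applies, and the stripe is rate-stable.

For (E5), write $c_i=\cos x_i$. The function $h=s(c_1+c_2-1)$ is stationary for $I=-s$ and $\beta=s/\int F(h)c_1\,dx$. Letting $s\to\infty$ gives a regular pattern.

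By symmetry, $K_\infty$ is diagonal in the orthonormal basis $\sin x_1$, $\sin x_2$, $(c_1\pm c_2)/\sqrt2$ of $\mathcal H$. The first two eigenvalues equal $1$. On the edge, $c_1+c_2=1$ and $c_1,c_2\ge0$, so

$$(c_1\pm c_2)^2\le1\le1+2c_1c_2=\sin^2x_1+\sin^2x_2.$$

The second inequality is strict almost everywhere. Integrating against $dS/|\nabla U|$ shows that the other two eigenvalues are less than $1$. $\square$

## References

[1] G. Dumont and C. O. Tarniceriu, *Pattern formation in a spiking neural-field of renewal neurons*, arXiv:2406.01167.

[2] S. Amari, *Dynamics of pattern formation in lateral-inhibition type neural fields*, Biol. Cybern. 27 (1977).

[3] K. Kishimoto and S. Amari, *Existence and stability of local excitations in homogeneous neural fields*, J. Math. Biol. 7 (1979).

[4] S. Coombes and M. R. Owen, *Evans functions for integral neural field equations with Heaviside firing rate function*, SIAM J. Appl. Dyn. Syst. 3 (2004).

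[5] M. R. Owen, C. R. Laing and S. Coombes, *Bumps and rings in a two-dimensional neural field: splitting and rotational instabilities*, New J. Phys. 9 (2007), 378.

[6] C. R. Laing and C. C. Chow, *Stationary bumps in networks of spiking neurons*, Neural Comput. 13 (2001).

[7] D. Avitabile, J. L. Davis and K. C. A. Wedgwood, *Bump attractors and waves in networks of leaky integrate-and-fire neurons*, arXiv:2009.07960.

[8] Á. Byrne, D. Avitabile and S. Coombes, *A next generation neural field model: the evolution of synchrony within patterns and waves*, arXiv:1809.02511.

[9] C. R. Laing and O. Omel'chenko, *Moving bumps in theta neuron networks*, arXiv:2004.00699.

[10] H. R. Wilson and J. D. Cowan, *Excitatory and inhibitory interactions in localized populations of model neurons*, Biophys. J. 12 (1972).

[11] W. Gerstner, *Population dynamics of spiking neurons: fast transients, asynchronous states, and locking*, Neural Comput. 12 (2000).

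[12] H. G. E. Meijer and S. Coombes, *Travelling waves in a neural field model with refractoriness*, J. Math. Biol. 68 (2014).

[13] K. Pakdaman, B. Perthame and D. Salort, *Dynamics of a structured neuron population*, Nonlinearity 23 (2010).

[14] S. Mischler, C. Quiñinao and Q. Weng, *Weak and strong connectivity regimes for a general time elapsed neuron network model*, arXiv:1802.02893.

[15] L. Falorsi, G. V. Vinci and M. Mattia, *Spectral theory for population density dynamics of spiking neurons with refractoriness*, arXiv:2607.20699.

[16] D. Salort and N. Torres, *Dynamics of neural networks with elapsed time model and learning processes*, arXiv:2003.13247.

[17] S. H. Strogatz, R. E. Mirollo and P. C. Matthews, *Coupled nonlinear oscillators below the synchronization threshold: relaxation by generalized Landau damping*, Phys. Rev. Lett. 68 (1992).

[18] C. Kuehn and J. M. Tölle, *A gradient flow formulation for the stochastic Amari neural field model*, J. Math. Biol. 79 (2019).
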